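# Minimax Rates for Eigenpairs of Weighted Laplace–Beltrami Operators in the Homogenization Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, and how fast, the eigenpairs of $\Delta_\rho=-\rho^{-1}\mathrm{div}(\rho^2\nabla\,\cdot\,)$ can be estimated from $n$ samples of a density $\rho$ on a closed $d$-dimensional manifold, when $\rho$ may oscillate at a small length scale $\delta$. Existing minimax theory covers $\delta\asymp1$. For small $\delta$, the eigenpairs depend on a homogenized coefficient that local averages of $\rho$ do not determine.

We prove that eigenvalues, and eigenfunctions in $L^2$, can be estimated consistently if and only if $\delta\ge n^{-1/d-o(1)}$, and at a polynomial rate if and only if $\delta\gtrsim(\log n/n)^{1/d}$. They can therefore be learned in situations where the density cannot be learned and graph Laplacians are inconsistent. Under a uniform $L^4$ gradient estimate, which is automatic at small contrast, we find the exact minimax rate for every Hölder exponent $s>0$. The eigenvalue rate goes through infinitely many phase transitions as $\delta$ decreases, and just above the scale $(\log n/n)^{1/d}$ it equals $n^{-s/(2s+d)+o(1)}$.

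## 1. Introduction

Suppose that $x_1,\dots,x_n$ are independent draws from a density $\rho$ on a $d$-dimensional manifold $\mathcal M$. Spectral methods based on the graph Laplacian of these points approximate the low eigenpairs of

$$\Delta_\rho f:=-\frac1\rho\,\mathrm{div}(\rho^2\nabla f).$$

García Trillos, Li and Venkatraman [11] asked how well any estimator can do. For densities with bounded second derivatives and an $H^1$ loss they found the rate $n^{-2/(d+4)}$, which is also the rate for estimating $\rho$. Using tools from homogenization, they showed that graph Laplacians nearly attain it. Chaubet and Divol [6] then found faster rates for eigenvalues and for the $L^2$ loss.

In both works the density varies on a scale of order one, so the sample resolves it, and homogenization amounts to local averaging. When $\rho$ has fine structure, the spectrum depends on that structure in a nonlinear and nonlocal way. Very different densities can then have nearly the same eigenpairs, as [11] points out, and densities with the same local averages can have different ones. This suggests the following question.

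> *Must a sample resolve the density in order to determine the eigenpairs of $\Delta_\rho$, and how does the best possible accuracy depend on the scale at which the density oscillates?*

We answer it in two steps.

1. For every sample size, scale and contrast, we determine the logarithm of the minimax risk up to constants. The sample need not resolve the density: the number of points per period of oscillation may tend to zero.
2. Under an $L^4$ gradient estimate, we determine the risk itself up to constants. It is the largest of an infinite sequence of rates, one for each order of correlation in the density.

### 1.1. Setup

Let $\mathcal M$ be a known smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$ and volume one. For $\rho$ bounded between positive constants, the weak problem $-\mathrm{div}(\rho^2\nabla f)=\lambda\rho f$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. We normalize eigenfunctions by $\int f_l^2\rho=1$.

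Fix $l\ge2$, $s>0$ and a finite atlas of smooth coordinate balls. Let $s_0=\lceil s\rceil-1$. For $\delta\in(0,1]$, define the Hölder norm at scale $\delta$ by

$$\|\rho\|_{s,\delta}:=\max_{\rm charts}\Big(\sum_{|\alpha|\le s_0}\delta^{|\alpha|}\|\partial^\alpha\rho\|_\infty+\delta^s\sum_{|\alpha|=s_0}[\partial^\alpha\rho]_{C^{0,s-s_0}}\Big).$$

**Definition 1.1 (Density class $\mathcal P_\delta$).** Given positive constants $\rho_{\min},\rho_{\max},L,\gamma$, let $\mathcal P_\delta$ be the set of probability densities with

$$\rho_{\min}\le\rho\le\rho_{\max},\qquad\|\rho\|_{s,\delta}\le L,\qquad\min_{k\ne l}|\lambda_k-\lambda_l|\ge\gamma .$$

For $s=2$ this is essentially the class of [11], with first and second derivatives allowed to be of order $\delta^{-1}$ and $\delta^{-2}$. We assume neither periodicity nor stationarity.

**Definition 1.2 (Density class $\mathcal P^*_\delta$).** Given $L_4>0$, let $\mathcal P_\delta^*$ be the set of $\rho\in\mathcal P_\delta$ such that, for all $F,g\in L^4$, the solution of $-\mathrm{div}(\rho^2\nabla u)+\rho u=g-\mathrm{div}F$ satisfies

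$$\|(\nabla u,u)\|_{L^4}\le L_4\|(F,g)\|_{L^4}.\tag{1.1}$$

If the contrast $\rho_{\max}/\rho_{\min}$ is at most $1+c_{\mathcal M}$, then $\mathcal P^*_\delta=\mathcal P_\delta$ for a suitable $L_4$ and all $\delta$. This is Meyers' argument [16]; see (3.4). The same equality holds at any contrast when $\delta$ is bounded below, by Calderón–Zygmund theory. The estimate is also uniform in $\delta$ for $\delta$-periodic densities of any contrast on the flat torus [3].

**Assumption 1.** Some smooth density $\rho_0$ satisfies all the inequalities defining $\mathcal P_1^*$ with strictly better constants.

This assumption rules out degenerate classes and is used only for lower bounds. For example, if the $l$-th Laplace–Beltrami eigenvalue is simple, then $\rho_0\equiv1$ works for suitable constants.

For a class $\mathcal P$, the minimax risks are

$$\mathfrak M^{\rm val}(\mathcal P):=\inf_{\hat\lambda}\sup_{\rho\in\mathcal P}\mathbb E|\hat\lambda-\lambda_l|,\qquad
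\mathfrak M^{X}(\mathcal P):=\inf_{\hat\lambda,\hat f}\sup_{\rho\in\mathcal P}\mathbb E\Big[|\hat\lambda-\lambda_l|+\min_\pm\|\hat f\pm f_l\|_X\Big],$$

where $X$ is $L^2$ or $H^1$. Estimators may depend on $\delta$, $s$ and the constants of the class. The main parameter is

$$\mu:=n\delta^d,$$

the typical number of sample points in a ball of radius $\delta$.

### 1.2. Main Results

The first theorem holds at every contrast and does not use (1.1).

**Theorem 1.3.** *Let*

$$\kappa:=\frac{\log n}{\log\big(\mathrm e+\mu^{-1}\log n\big)} .$$

*There are constants $c,C>0$ such that, for all $n\ge3$ and $\delta\in(0,1]$,*

$$c\,\mathrm e^{-C\kappa}\le\mathfrak M^{\rm val}(\mathcal P_\delta)\le\mathfrak M^{L^2}(\mathcal P_\delta)\le C\mathrm e^{-c\kappa}.\tag{1.2}$$

*In contrast, $\mathfrak M^{H^1}(\mathcal P_\delta)$ and the minimax $L^2$ risk for estimating $\rho$ are both at least $c\min\{1,\mu^{-s/(2s+d)}\}$.*

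Along a sequence $\delta_n$, the risks in (1.2) therefore tend to zero exactly when $\delta_n\ge n^{-1/d-o(1)}$. They decay polynomially exactly when $\delta_n\gtrsim(\log n/n)^{1/d}$, the connectivity scale of the random geometric graph. A fixed small accuracy $\epsilon$ costs $\delta^{-d(1-\Theta(1/\log(1/\epsilon)))}$ samples as $\delta\to0$, whereas the density requires at least order $\delta^{-d}$.

To state the exact rates, define for $k\ge1$

$$\theta_k:=\frac{sk}{2sk+d(k-1)},\qquad r_k:=(n\mu^{k-1})^{-\theta_k}.\tag{1.3}$$

Here $n\mu^{k-1}$ is the order of the number of $k$-tuples of sample points with diameter at most $\delta$. Note that $r_1=n^{-1/2}$ and that $\theta_k$ decreases to $s/(2s+d)$.

**Theorem 1.4.** *Fix $\beta>0$. Uniformly over $n\ge 3$ and $\delta\in(0,1]$ with $\mu\ge n^\beta$,*

$$\mathfrak M^{\rm val}(\mathcal P^*_\delta)\asymp\max_{k\ge1}r_k,\qquad
\mathfrak M^{L^2}(\mathcal P^*_\delta)\asymp\max_{k\ge1}r_k+\delta\mu^{-\frac{s+1}{2s+d}},\qquad
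\mathfrak M^{H^1}(\mathcal P^*_\delta)\asymp\mu^{-\frac s{2s+d}},$$

*except that for $d=2$ the second term in the upper bound for $\mathfrak M^{L^2}$ carries a factor $\sqrt{\log n}$.*

Let $\beta_0:=\infty$ and

$$\beta_k:=\frac{d}{k\,\big(2s(k+1)+d(k-1)\big)},\qquad k\ge1 .$$

This sequence decreases to zero. For $\mu=n^\beta$, clearing denominators shows that $r_{k+1}\ge r_k$ if and only if $\beta\le\beta_k$. This gives the following.

**Corollary 1.5.** *If $\mu=n^\beta$ with $0<\beta\le1$ and $\beta_k\le\beta\le\beta_{k-1}$, then*

$$\mathfrak M^{\rm val}(\mathcal P^*_\delta)\asymp n^{-\theta_k(1+(k-1)\beta)}.$$

For instance, when $s=d=2$ the exponents are:

| range of $\beta$ | $[\frac14,1]$ | $[\frac1{14},\frac14]$ | $[\frac1{30},\frac1{14}]$ | $\beta\downarrow0$ |
|---|---|---|---|---|
| exponent | $\frac12$ | $\frac25(1+\beta)$ | $\frac38(1+2\beta)$ | $\to\frac13$ |

The exponent stays positive as $\beta\downarrow0$, and its limit is the true exponent down to the connectivity scale.

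**Theorem 1.6.** *If $\mu/\log n\to\infty$ and $\mu=n^{o(1)}$, then*

$$\mathfrak M^{\rm val}(\mathcal P^*_\delta)=n^{-\frac s{2s+d}+o(1)},\qquad\mathfrak M^{L^2}(\mathcal P^*_\delta)=n^{-\min\{\frac s{2s+d},\frac1d\}+o(1)} .$$

Take $s=2$ and $\mu=\log^2n$. The density can then be estimated only at a logarithmic rate. Yet eigenvalues can be estimated at the rate $n^{-2/(d+4)+o(1)}$, the rate of [11] for densities with bounded second derivatives.

Graph Laplacians do not have this ability. Suppose $\mathcal M\subset\mathbb R^D$, and let $\eta\not\equiv0$ be a nonincreasing Lipschitz kernel supported in $[0,1]$. Put $\sigma_\eta=\int_{\mathbb R^d}v_1^2\eta(|v|)\,dv$, and let $\lambda_{n,l}$ be the $l$-th eigenvalue of

$$u\mapsto\frac2{\sigma_\eta n\varepsilon_n^{d+2}}\sum_j\eta\Big(\frac{|x_i-x_j|}{\varepsilon_n}\Big)\big(u(x_i)-u(x_j)\big).$$

Call $\varepsilon_n$ *admissible* if $(\log n)^{p_d}n^{-1/d}\ll\varepsilon_n\ll1$, where $p_2=3/4$ and $p_d=1/d$ for $d\ge3$. By [10], $\lambda_{n,l}\to\lambda_l$ in probability for every admissible sequence and every fixed smooth positive density.

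**Proposition 1.7.** *If $\varepsilon_n$ is admissible and $\delta_n\ll\varepsilon_n$, there are densities $\rho_n\in\mathcal P^*_{\delta_n}$ for which $|\lambda_{n,l}-\lambda_l(\rho_n)|\ge c$ with probability tending to one.*

At $\delta_n=(\log n/n)^{1/d}$, every admissible bandwidth thus fails, although a polynomial rate is achievable.

**Remark 1.8.** We do not treat unknown manifolds or adaptation to $(s,\delta)$, and we do not optimize computational cost. The lower bounds in Theorems 1.4 and 1.6 hold for $\mathcal P_\delta$ as well. We do not determine the exact exponents at large contrast without (1.1).

### 1.3. Key Ideas in the Proofs

**Lower bounds.** We place small inclusions with independent amplitudes on $\mathcal M$. If two amplitude laws share their first $k-1$ moments, only inclusions containing at least $k$ sample points can distinguish them. The difficulty is to show that the eigenvalue still distinguishes them, with $k$ as large as $\log n$.

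We reduce this to polynomial approximation of the polarizability $\psi(t)$ of one inclusion of amplitude $t$. For a thin inclusion, $\psi$ is given by a harmonic mean, and its $k$-th Taylor coefficient can be made nonzero. For a nearly uniform ball, $\psi$ continues analytically to a pole near $-1+\mathrm i\sqrt{d-1}$, inherited from the Clausius–Mossotti formula. The pole forces an approximation error of at least $q^k$ in every degree $k$.

**Upper bounds.** We expand the solution operator in a Neumann series and replace each occurrence of $\rho$ by a kernel estimate from its own batch of data. These estimates may be extremely noisy, but their independence keeps each term unbiased. Lemma 3.1 bounds the variance using only $L^4$ operator norms, so it applies around a rough reference density. Its main feature is that the noisiest factor contributes only the inverse square root of the batch size.

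### 1.4. Literature Review

**Spectral estimation.** The closest works are [11] and [6]. On a known manifold and a fixed Hölder ball with $s\ge2$, [6] obtains the rate $n^{-1/2}+n^{-4s/(4s+d)}$ for eigenvalues, with a lower bound on a flat torus. It obtains $n^{-(s+1)/(2s+d)}$ for eigenfunctions when $d\ge3$, and also treats multiplicities and efficiency, which we do not. The case $\delta=1$ of Theorem 1.4 agrees with these rates and covers every $s>0$ and every manifold.

Recent work on graph Laplacians concerns unions of manifolds [7], asymptotic expansions [4], and stability at a fixed bandwidth for irregular measures [8]. In [2] it is the random graph that homogenizes, and the density is uniform.

**Functional estimation.** The single phase transition for smooth functionals on a fixed Hölder ball is classical [5]. Estimating a multilinear term at mixed resolutions goes back to [12, 20], and Taylor expansions with independent batches are used in [13]. Our use of moment matching and its duality with polynomial approximation follows [15, 22]. Kong and Valiant [14] found a sublinear sample complexity with an exponent of the same form as ours, for the unexplained variance in linear regression.

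**Composites.** Series expansions in correlation functions, laminates and the Clausius–Mossotti formula are classical [17], as are small inclusion asymptotics [1]. Expansions in the concentration of random inclusions are proved in [9]. Mourrat [18] studies the computation of homogenized coefficients when the coefficient field can be queried. Here it is observed only through sample points.

### 1.5. Outline

Section 2 contains the lower bounds and the proof of Proposition 1.7. Section 3 constructs the estimators. Two technical lemmas are proved in Appendix A.

**Additional notation.** Constants never depend on $n$ or $\delta$, and depend on $k$ only where $k$ is fixed. We write $Du=(\nabla u,u)$. For a pair $V=(F,g)$ of a vector field and a function, let $P_1V=(F,0)$ and $P_0V=(0,g)$. The pairing $\langle\cdot,\cdot\rangle$ is the complex bilinear extension of the $L^2(\mathcal M)$ product.

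Put $A_{\rho,z}=\rho^2P_1-z\rho P_0$. For $z$ outside the spectrum, define $\Gamma_{\rho,z}V=Du$, where $\langle A_{\rho,z}Du,Dv\rangle=\langle V,Dv\rangle$ for all $v\in H^1$. This operator equals its transpose and satisfies

$$\Gamma_{\rho,z}-\Gamma_{\rho',z}=-\Gamma_{\rho',z}(A_{\rho,z}-A_{\rho',z})\Gamma_{\rho,z}.\tag{1.4}$$

Condition (1.1) says that $\|\Gamma_{\rho,-1}\|_{L^4\to L^4}\le L_4$.

For any measurable $\rho$ with values in $[\rho_{\min},\rho_{\max}]$, the min-max principle and Moser iteration give $\lambda_l+\|f_l\|_{H^1}+\|f_l\|_\infty\le C$. We project estimators onto bounded sets, so that all losses are bounded. The min-max principle also shows that changing $\rho$ by $\epsilon$ in $L^\infty$ multiplies each eigenvalue by $1+O(\epsilon)$. Finally, $Df_l=(1+\lambda_l)\Gamma_{\rho,-1}(0,\rho f_l)$, so

$$\|Df_l\|_{L^4}\le C\qquad\text{for }\rho\in\mathcal P_\delta^*.\tag{1.5}$$

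## 2. Lower Bounds

All bounds in this section are proved for the smaller class $\mathcal P^*_\delta$.

### 2.1. Preliminaries

Let $(\lambda_0,f_0)$ be the $l$-th eigenpair of $\rho_0$, and define

$$\mathcal F(\rho;z,u):=\Big(-\mathrm{div}(\rho^2\nabla u)-z\rho u,\ \int uf_0\rho_0-1\Big)\in H^{-1}\times\mathbb C .$$

**Lemma 2.1.** *For some $\epsilon_0>0$ there is a bounded, Lipschitz, holomorphic map $\rho\mapsto(\lambda(\rho),u(\rho))\in\mathbb C\times H^1$ on the complex ball $\|\rho-\rho_0\|_\infty<\epsilon_0$ with $\mathcal F(\rho;\lambda(\rho),u(\rho))=0$. For real $\rho$ it gives the $l$-th eigenpair, up to normalization. If $\|v-f_0\|_{H^1}\le\epsilon_0$, then*

$$\|u(\rho)-v\|_{H^1}\le C\|\mathcal F(\rho;\lambda_0,v)\|.\tag{2.1}$$

The proof is in Appendix A. We choose signs so that eigenfunctions are close to $f_0$. If $(\lambda,f)$ and $(\lambda',f')$ are eigenpairs for $\rho$ and $\rho'$, testing each equation with the other eigenfunction gives

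$$(\lambda-\lambda')\int\rho'ff'=\int(\rho^2-\rho'^2)\nabla f\cdot\nabla f'-\lambda\int(\rho-\rho')ff'.\tag{2.2}$$

The derivative of $\lambda$ at $\rho_0$ is thus integration against $2\rho_0|\nabla f_0|^2-\lambda_0f_0^2$. This function is not constant, since it is negative at a maximum of $|f_0|$ and has $\rho_0$-mean $\lambda_0>0$. So $\lambda$ has nonzero derivative in some smooth direction $\varphi$ of mean zero. Le Cam's two-point method [21], applied to $\rho_0$ and $\rho_0+cn^{-1/2}\varphi$, gives

$$\mathfrak M^{\rm val}(\mathcal P^*_\delta)\ge cn^{-1/2}.\tag{2.3}$$

The same pair gives this bound for density estimation. We may therefore assume below that $n$ is large.

**The family of densities.** A *profile* is a real $\phi\in C_c^\infty(B_1)$ with $\int\phi=0$ and $|\phi|\le1$, where $B_1$ is the unit ball of $\mathbb R^d$. Fix a ball in $\mathcal M$ on which $|\nabla f_0|\ge c$. For small $h$, let $\mathcal Y$ be a maximal $3h$-separated subset of it, so that $|\mathcal Y|\asymp h^{-d}$.

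At $y\in\mathcal Y$, use normal coordinates $v$ in which $\nabla f_0(y)=|\nabla f_0(y)|e_1$, with volume density $J_y$. Let $B_y$ be the geodesic ball of radius $h$ about $y$, and set

$$\phi_y(\exp_yv):=\frac{\rho_0(y)\,\phi(v/h)}{J_y(v)},\qquad\rho_{\mathbf t}:=\rho_0+\sum_{y\in\mathcal Y}t_y\phi_y,\qquad\Lambda(\mathbf t):=\lambda(\rho_{\mathbf t}).$$

The mass of $B_y$ does not depend on $\mathbf t$.

By Lemma 2.1, $\Lambda$ is holomorphic and bounded on the polydisc $\|\mathbf t\|_\infty\le t_0$, for some $t_0\le1/5$ independent of $h$. Cauchy's estimate along complex lines bounds its homogeneous Taylor terms:

$$|\Lambda_m(\mathbf t)|\le C(\|\mathbf t\|_\infty/t_0)^m.\tag{2.4}$$

For $h\le\delta$ we have $\|\rho_{\mathbf t}-\rho_0\|_{s,\delta}\le C_\phi\|\mathbf t\|_\infty(\delta/h)^s$. The spectral gap and, by (1.4), the best constant in (1.1) are continuous under $L^\infty$ perturbations. Hence there is $c_\phi\le t_0/2$ such that, for real $\mathbf t$,

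$$h\le\delta,\quad\|\mathbf t\|_\infty\le c_\phi(h/\delta)^s\quad\Longrightarrow\quad\rho_{\mathbf t}\in\mathcal P^*_\delta.\tag{2.5}$$

Write $\mathbb E_\nu$ for expectation when the $t_y$ are independent with law $\nu$.

**Lemma 2.2.** *There are $c_1,C_1>0$, independent of $k$, with the following property. Let $h\le\delta$ be small and $a\le c_\phi(h/\delta)^s$. Let $\nu_0,\nu_1$ be laws on $[-a,a]$ whose moments agree up to order $k-1$, and put $\Theta:=|\mathbb E_{\nu_1}\Lambda-\mathbb E_{\nu_0}\Lambda|$. If*

$$\Theta\ge C_1ah^{d/2}\qquad\text{and}\qquad h^{-d}\mathrm e^{C_1nh^d}\frac{(C_1a^2nh^d)^k}{k!}\le c_1,\tag{2.6}$$

*then $\mathfrak M^{\rm val}(\mathcal P^*_\delta)\ge\Theta/16$.*

*Proof.* If $\mathbf t$ and $\mathbf t'$ differ only at $y$, then (2.2) gives

$$|\Lambda(\mathbf t)-\Lambda(\mathbf t')|\le Ca\int_{B_y}\big(|Df|^2+|Df'|^2\big).$$

By the Efron–Stein inequality, Cauchy–Schwarz and (1.5), under either prior

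$$\mathrm{Var}\,\Lambda\le Ca^2\,\mathbb E\sum_y\Big(\int_{B_y}|Df|^2\Big)^2\le Ca^2h^d .$$

For $C_1$ large, $\Lambda$ is thus within $\Theta/4$ of its mean with probability at least $7/8$.

To compare the two laws of the sample, condition on which ball, if any, contains each point. This information has the same law for all $\mathbf t$. Given it, the points in different balls are independent.

Suppose $B_y$ contains $m$ points. Relative to the normalized restriction of $\rho_0$, their joint density is $p_i=\int\prod_{r\le m}(1+tg(x_r))\,d\nu_i(t)$. Here $g=\phi_y/\rho_0$ is centered and $|g|\le2$, so $p_0\ge2^{-m}$. Products of $g(x_r)$ over distinct index sets are orthogonal. The squared Hellinger distance is therefore at most

$$\int\frac{(p_1-p_0)^2}{p_0}\le4\cdot2^m\sum_{j\ge k}\binom mj(2a)^{2j}.$$

The count $m$ is binomial with mean $\bar m\le Cnh^d$, so $\mathbb E\big[2^m\binom mj\big]\le\mathrm e^{\bar m}(2\bar m)^j/j!$. Squared Hellinger distance is subadditive over products. For the whole sample it is thus at most

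$$\sum_y4\,\mathrm e^{2\bar m}\frac{(8a^2\bar m)^k}{k!}.$$

By (2.6) with $c_1$ small, the total variation distance is at most $1/4$.

Given $\hat\lambda$, consider the test that selects the nearer prior mean. Its two error probabilities sum to at least $3/4$. So under one of the priors, $|\hat\lambda-\Lambda|\ge\Theta/4$ with probability at least $1/4$. ∎

### 2.2. The Effect of One Inclusion

For complex $|t|\le t_0$, let $b=(1+t\phi)^2-1$, so that $|b|\le1/2$. Let $\mathsf P$ be the orthogonal projection onto gradient fields in $L^2(\mathbb R^d)$. The equation $\mathrm{div}\big((1+b)(e_1+\nabla W)\big)=0$ has the unique square integrable solution $\nabla W=-(1+\mathsf Pb)^{-1}\mathsf P(be_1)$. The *polarizability* of the profile is the holomorphic function

$$\psi(t):=\int_{\mathbb R^d}b\,(1+\partial_1W)=\int b-\big\langle be_1,(1+\mathsf Pb)^{-1}\mathsf P(be_1)\big\rangle.\tag{2.7}$$

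Since $-\Delta W=\mathrm{div}\big(b(e_1+\nabla W)\big)$, we may take

$$W(v)=-\frac1{|\mathbb S^{d-1}|}\int\frac{v-v'}{|v-v'|^d}\cdot\big[b(e_1+\nabla W)\big](v')\,dv'.\tag{2.8}$$

**Lemma 2.3.** *Let $S:=h^d\sum_y\rho_0(y)^2|\nabla f_0(y)|^2\asymp1$, and let $\mathbf 1_y$ be the coordinate vectors. Uniformly over complex $|t|\le t_0$,*

$$\sum_{y\in\mathcal Y}\big(\Lambda(t\mathbf 1_y)-\lambda_0\big)=S\psi(t)+O(h^{1/2}).$$

This is proved in Appendix A. The next lemma says that $\psi$ is nonlinear to every order.

**Lemma 2.4.** *(a) For each $k\ge2$ there is a profile with $\psi^{(k)}(0)\ne0$.*

*(b) There is a profile such that, for each $a\in(0,t_0]$, some $q\in(0,1)$ satisfies*

$$\inf_{\deg P<k}\ \sup_{[-a,a]}|\psi-P|\ge q^k\qquad\text{for all }k\ge1 .$$

*Proof.* (a) Take a profile with $\int\phi^k\ne0$ and flatten it to $\phi_\epsilon(v)=\phi(v_1/\epsilon,v_2,\dots,v_d)$. After a change of variables, $\psi_{\phi_\epsilon}/\epsilon$ is given by (2.7) with $\mathsf P$ replaced by the Fourier multiplier $\xi^\epsilon\otimes\xi^\epsilon/|\xi^\epsilon|^2$, where $\xi^\epsilon=(\xi_1/\epsilon,\xi_2,\dots,\xi_d)$. These projections converge strongly to $e_1\otimes e_1$. Hence, boundedly on $|t|\le t_0$,

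$$\epsilon^{-1}\psi_{\phi_\epsilon}(t)\to\int\frac b{1+b}=\int\big(1-(1+t\phi)^{-2}\big).$$

The Taylor coefficients converge too. The $k$-th coefficient of the limit is $(-1)^{k+1}(k+1)\int\phi^k\ne0$, so a small $\epsilon$ works.

(b) **Step 1: Continuation.** Let $\phi$ be a smooth, compactly supported radial function with mean zero, $|\phi|\le1$, and $\phi=1$ for $r\le1$. Dilating it into $B_1$ only multiplies $\psi$ by a positive constant. Put $\sigma=(1+t\phi)^2$. This does not vanish for $t$ in the connected set

$$\Omega:=\{\mathrm{Im}\,t>0\}\cup\{|t|<1\}.$$

The function $U=Y(r)v_1$ solves $\mathrm{div}(\sigma\nabla U)=0$ precisely when $Y$ and $Z:=\sigma(rY)'$ satisfy

$$rY'=Z/\sigma-Y,\qquad rZ'=(d-1)(\sigma Y-Z).\tag{2.9}$$

Take the solution with $(Y,Z)=(1,(1+t)^2)$ for $r\le1$. Beyond the support of $\phi$,

$$Y=g_+(t)+g_-(t)r^{-d},\qquad g_+=\frac{(d-1)Y+Z}d .$$

Both $g_\pm$ are holomorphic on $\Omega$. They have no common zero, because the solution is nontrivial.

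For small $t$ we have $g_+\ne0$, and uniqueness gives $W=U/g_+-v_1$. Comparing with (2.8) at infinity yields $\psi=-|\mathbb S^{d-1}|\,g_-/g_+$. Thus $\psi$ is meromorphic on $\Omega$, with a pole at each zero of $g_+$.

**Step 2: A pole.** Let $\phi$ fall from $1$ to $0$ on $[1,1+\epsilon]$, and restore mean zero with a negative bump of height $O(\epsilon^d)$ on $[1/\epsilon,2/\epsilon]$. As $\epsilon\to0$,

$$\int_1^\infty\big(|\sigma-1|+|\sigma^{-1}-1|\big)\frac{dr}r\to0,$$

locally uniformly for $t\in\Omega$. When $\sigma=1$, the system (2.9) in the variable $\log r$ has eigenvalues $0$ and $-d$, so its forward flow is bounded. Duhamel's formula and Gronwall's inequality give

$$g_+(t)\to\frac{(1+t)^2+d-1}d$$

locally uniformly. By Hurwitz's theorem, for a small fixed $\epsilon$ the function $g_+$ has a zero $t_*$ near $-1+\mathrm i\sqrt{d-1}$.

**Step 3: Approximation.** Let $m$ be the order of the pole at $t_*$, and let $\mathcal C$ be a small circle about it. Choose a bounded domain $\Omega'$ containing $\mathcal C$ and $I=[-a,a]$, whose closure lies in $\Omega$ and avoids the poles.

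Let $P$ be the best approximation to $\psi$ on $I$ of degree less than $k$, with error $E$. Then $|P|\le C$ on $I$, and Bernstein's lemma gives $|P|\le C^k$ on $\Omega'$. The two-constants theorem in $\Omega'\setminus I$ now gives $|\psi-P|\le C^kE^{c_2}$ on $\mathcal C$, where $c_2>0$ is a lower bound for the harmonic measure of $I$. See [19] for both results. Therefore

$$0<\Big|\oint_{\mathcal C}(t-t_*)^{m-1}\psi\,dt\Big|=\Big|\oint_{\mathcal C}(t-t_*)^{m-1}(\psi-P)\,dt\Big|\le C^kE^{c_2}.$$

The left side does not depend on $k$, which proves the claim. ∎

### 2.3. The Lower Bound in (1.2)

If $\mu\ge\log n$, then $\kappa\ge\frac12\log n$ and (2.3) suffices. Assume $\mu<\log n$. Take the profile of Lemma 2.4(b), and set

$$h=\delta,\qquad a=c_\phi,\qquad k=1+\lceil B\kappa\rceil,$$

with $B$ a large constant. Let $c'$ be a small constant. If $\delta^{1/2}>c'q^k$, then $n^{-1/2}\ge\log n/n>\delta^d\ge(c'q^k)^{2d}$, and again (2.3) suffices. So assume $\delta^{1/2}\le c'q^k$.

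**Step 1: Separation.** By Lemma 2.4(b), the Hahn–Banach theorem and the Jordan decomposition, there are laws $\nu_0',\nu_1'$ on $[-a,a]$ with equal moments up to order $k-1$ and $\int\psi\,d(\nu'_1-\nu'_0)\ge2q^k$. Let $\nu_i$ draw from $\nu_i'$ with probability $p$ and return zero otherwise. The moments still agree.

The expectation $\mathbb E_{\nu_i}\Lambda_m$ is a polynomial in $p$ of degree at most $m$. Its linear term comes from the monomials that involve a single variable. By (2.4) it is bounded by $C2^{-m}$ on $[0,1]$, so Markov's polynomial inequality bounds its second derivative by $Cm^42^{-m}$. Summing over $m$ gives, uniformly in $h$ and $k$,

$$\mathbb E_{\nu_i}\Lambda=\lambda_0+p\int\sum_y\big(\Lambda(t\mathbf 1_y)-\lambda_0\big)\,d\nu_i'(t)+O(p^2).$$

By Lemma 2.3, $\Theta\ge p(cq^k-C\delta^{1/2})-Cp^2$. Take $c'$ small and $p$ a small multiple of $q^k$. Then

$$\Theta\ge cq^{2k}\ge C_1\delta\ge C_1ah^{d/2}.\tag{2.10}$$

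**Step 2: Indistinguishability.** Put $x=\mu^{-1}\log n>1$. For $B$ large,

$$\frac{k-1}\mu\ge\frac{Bx}{\log(\mathrm e+x)}\ge\mathrm eC_1\sqrt{\mathrm e+x}.$$

The second expression in (2.6) is therefore at most

$$C_1n^{1+C_1}\Big(\frac{\mathrm eC_1\mu}{k-1}\Big)^{k-1}\le C_1n^{1+C_1-B/2}\le c_1 .$$

Lemma 2.2 gives $\mathfrak M^{\rm val}\ge cq^{2k}\ge c\,\mathrm e^{-C\kappa}$. ∎

### 2.4. The Eigenvalue Lower Bounds in Theorems 1.4 and 1.6

We show that for each fixed $k\ge2$ and all $\mu\ge1$,

$$\mathfrak M^{\rm val}(\mathcal P_\delta^*)\ge c_kr_k.\tag{2.11}$$

Take the profile of Lemma 2.4(a). Define $\tau$ by $\tau^{sk}=r_k$, and set $h=\tau\delta$ and $a=c''\tau^s$ with $c''$ small. Both $a$ and $h$ tend to zero as $n\to\infty$, uniformly in $\mu\ge1$. The definition of $r_k$ gives

$$h^{-d}(\tau^{2s}nh^d)^k=1,\qquad r_k^2=h^d(nh^d)^{-k}=n^{-1}(nh^d)^{1-k}.$$

If $nh^d\ge1$, then $r_k\le n^{-1/2}$ and (2.3) applies. Otherwise $h^{d/2}\le r_k$, and the second condition in (2.6) holds for small $c''$.

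Fix two laws on $[-1,1]$ whose moments agree up to order $k-1$ and differ by $\mathfrak m\ne0$ at order $k$. Let $\nu_0,\nu_1$ be their dilations by $a$. Among monomials in $\mathbf t$ of degree at most $k$, only the pure powers $t_y^k$ have different expectations under the two priors. By (2.4), Lemma 2.3 and Cauchy's estimate,

$$\Theta=\Big|\mathfrak m\,a^k\Big(\frac{S\psi^{(k)}(0)}{k!}+O(h^{1/2})\Big)+O(a^{k+1})\Big|\ge c_kr_k .$$

Since $a\to0$, the first condition in (2.6) also holds for large $n$. This proves (2.11).

If $\mu\ge n^\beta$, then $r_k\le\mu^{-(k-1)s/(2s+d)}\le r_1$ for all $k$ beyond a bound depending only on $\beta,s,d$. So $\mathfrak M^{\rm val}\ge c\max_kr_k$. If $1\le\mu=n^{o(1)}$, then $\mathfrak M^{\rm val}\ge n^{-\theta_k-o(1)}$ for every $k$, which gives the exponent in Theorem 1.6. ∎

### 2.5. The Eigenfunction Lower Bounds

We adapt the Fano argument of [11]. The classes grow as $\delta$ decreases, so it suffices to treat $\mu\ge1$. Take a nonzero profile of the form $\phi=\partial_1\chi$ with $\chi\in C_c^\infty(B_1)$. Set

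$$h=\delta\mu^{-1/(2s+d)},\qquad a=c''\mu^{-s/(2s+d)},$$

with $c''$ small. Then $h\le n^{-1/(2s+d)}$, $na^2=c''^2h^{-d}$, and (2.5) applies.

The Varshamov–Gilbert lemma [21] gives $\exp(ch^{-d})$ vectors in $\{\pm a\}^{\mathcal Y}$, any two of which differ in at least $|\mathcal Y|/8$ places. The Kullback–Leibler divergences between their sample laws are at most $Cna^2$.

Take two such vectors, with densities $\rho,\rho'$ and eigenpairs $(\lambda,f),(\lambda',f')$. Let $\epsilon_y=(t_y-t_y')/(2a)$. Define $\zeta(\exp_yv)=h\epsilon_y\chi(v/h)$ on $B_y$, and $\zeta=0$ elsewhere. Since $\|f-f_0\|_{H^1}\le Ca$,

$$\int(\rho^2-\rho'^2)\nabla f\cdot\nabla\zeta=4ah^d\|\phi\|_{L^2}^2\sum_y\epsilon_y^2\rho_0(y)^2|\nabla f_0(y)|+O(a^2+ah)\ge ca .$$

By the two eigenvalue equations, the left side equals

$$-\int\rho'^2\nabla(f-f')\cdot\nabla\zeta+\int(\lambda\rho f-\lambda'\rho'f')\zeta,$$

and the last integral is $O(ah)$. As $|\nabla\zeta|\le C$, we get $\|f-f'\|_{H^1}\ge ca$. Integrating by parts and using $|\mathrm{div}(\rho'^2\nabla\zeta)|\le C/h$, we get $\|f-f'\|_{L^2}\ge cah$. Also $\|f+f'\|_{L^2}\ge c$ and $\|\rho-\rho'\|_{L^2}\ge ca$.

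For $c''$ small, Fano's inequality gives

$$\mathfrak M^{H^1}\ge c\mu^{-\frac s{2s+d}},\qquad\mathfrak M^{L^2}\ge c\,\delta\mu^{-\frac{s+1}{2s+d}},$$

together with the stated bound for density estimation. This completes all the lower bounds. ∎

### 2.6. Proof of Proposition 1.7

Step 1 of Section 2.3, with $k=2$ and $h=\delta_n$, yields $\rho_n=\rho_{\mathbf t}$ with $|\lambda_l(\rho_n)-\lambda_0|\ge c$. The densities $\rho_n$ and $\rho_0$ agree outside the balls $B_y$ and give each ball the same mass. We can thus couple $x_i\sim\rho_n$ with $x_i'\sim\rho_0$ so that $|x_i-x_i'|\le2\delta_n$.

Fix a small $\epsilon>0$ and put $\eta_\pm(r)=\eta((r\mp\epsilon)_+)$. For large $n$, the weight $\eta(|x_i-x_j|/\varepsilon_n)$ lies between the two weights $\eta_\pm(|x'_i-x'_j|/\varepsilon_n)$. Apply the min-max principle and the result of [10], rescaled, to these two kernels. With probability tending to one,

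$$\frac{\sigma_{\eta_-}}{\sigma_\eta}\lambda_0-\epsilon\le\lambda_{n,l}\le\frac{\sigma_{\eta_+}}{\sigma_\eta}\lambda_0+\epsilon .$$

Letting $\epsilon\to0$ shows that $\lambda_{n,l}\to\lambda_0$ in probability. ∎

## 3. Upper Bounds Through Neumann Series

Since losses are bounded, we may again assume that $n$ is large.

### 3.1. A Priori Bounds

For $h\in(0,1]$ there are kernels $\mathcal K_h(x,y)$ on $\mathcal M$ such that, for all $\rho\in\mathcal P_\delta$,

$$|\mathcal K_h|+h|\nabla_x\mathcal K_h|\le Ch^{-d}\mathbf 1_{\{\mathrm{dist}(x,y)\le Ch\}},\qquad\|\mathcal K_h\rho-\rho\|_\infty\le C(h/\delta)^s.\tag{3.1}$$

To construct them, take a smooth compactly supported convolution kernel with integral one and vanishing moments of orders $1,\dots,s_0$. Use it at bandwidth $ch$ in each chart, divide by the volume density at $y$, and sum against a partition of unity in $x$. Taylor's formula gives the second bound. By Schur's test, these kernels are uniformly bounded on $L^2$.

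Given a base bandwidth $h_0$, let $h_j=2^{-j}h_0$, $H_0=\mathcal K_{h_0}$, and $H_j=\mathcal K_{h_j}-\mathcal K_{h_{j-1}}$ for $j\ge1$. Then $\rho=\sum_{j\ge0}H_j\rho$. We split data into disjoint batches of size $N$, and let $\hat H_j^{(i)}(x)$ be the average of $H_j(x,\cdot)$ over batch $i$. It has mean $H_j\rho$, and

$$\|H_j\rho\|_\infty\le C(h_j/\delta)^s\quad(j\ge1),\qquad\mathrm{Var}\,\hat H_j^{(i)}(x)\le\frac C{Nh_j^d}\quad(j\ge0).\tag{3.2}$$

We also use an orthonormal basis of $L^2(\mathcal M)$ with $(1-\Delta)\varphi_\alpha=\xi_\alpha^2\varphi_\alpha$ and $\xi_\alpha\ge1$. The standard local Weyl bounds state that, pointwise and for $R\ge1$,

$$\sum_{\xi_\alpha\le R}\varphi_\alpha^2\le CR^d,\qquad\sum_{\xi_\alpha\le R}|D\varphi_\alpha|^2\le CR^{d+2}.\tag{3.3}$$

### 3.2. A Variance Inequality for Operator Products

A *word* of length $k$ is an expression

$$T(\zeta_1,\dots,\zeta_k)=S_0\,\zeta_1\,S_1\cdots\zeta_k\,S_k,$$

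where the functions $\zeta_i$ act by multiplication, and each $S_i$ and its transpose are bounded on $L^2$ and $L^4$. Its size $|T|$ is the product over $i$ of the largest of these norms. For a sum of words we add the sizes.

A finite family $U=(U_\alpha)$ of pairs defines a map $\mathcal R_UV:=(\langle U_\alpha,V\rangle)_\alpha$ into $\ell^2$. We write $|U|^2=\sum_\alpha|U_\alpha|^2$.

**Lemma 3.1.** *For $i\le k$, let $\zeta_i$ be a deterministic bounded function plus the average over batch $i$ of a kernel $H_j$ or $\mathcal K_h$. Suppose that*

$$\|\mathbb E\zeta_i\|_\infty\le b_i,\qquad\sup_x\big(\mathbb E\zeta_i(x)^2\big)^{1/2}\le b_iw_i,\qquad w_i\ge1 .$$

*For deterministic $T,U,G$, the vector $Z=\mathcal R_UT(\zeta_1,\dots,\zeta_k)G$ has mean $\mathcal R_UT(\mathbb E\zeta_1,\dots,\mathbb E\zeta_k)G$, and*

$$\big(\mathbb E|Z-\mathbb EZ|^2\big)^{1/2}\le\frac{C^k|T|\,\|U\|_{L^4}\|G\|_{L^4}}{\sqrt N}\cdot\frac{\prod_ib_iw_i}{\min_ib_i\,\max_iw_i}.$$

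*Proof.* It suffices to treat one word. The formula for the mean follows from independence. For a random family $V$, define

$$[V]:=\big\|(\mathbb E|V|^2)^{1/2}\big\|_{L^4(\mathcal M)}.$$

If $\zeta$ is independent of $V$, then $[\zeta V]\le\sup_x(\mathbb E\zeta(x)^2)^{1/2}\,[V]$.

For deterministic $S$ we have the Marcinkiewicz–Zygmund bound $[SV]\le3^{1/4}\|S\|_{L^4\to L^4}[V]$. To see it, expand $V$ in an orthonormal basis of the space of square integrable random vectors, with deterministic coefficients $V_m(x)$. Apply $S$ to $\sum g_mV_m$, where the $g_m$ are independent standard Gaussians. Then use that $\mathbb E|\sum g_mV_m|^4$ lies between $(\sum|V_m|^2)^2$ and three times that quantity.

Now replace the $\zeta_i$ by their means one at a time, starting with an index where $w_i$ is largest. This writes $Z-\mathbb EZ$ as a sum of $k$ differences. The difference at slot $i$ has components

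$$\int(\zeta_i-\mathbb E\zeta_i)\,U'_\alpha\cdot G'.$$

Here $G'$ is the part of the word to the right of slot $i$ applied to $G$, and $U'$ is the transpose of the left part applied to $U$. The objects $U'$, $G'$ and $\zeta_i$ are independent.

Given $U'$ and $G'$, the difference is a centered average of $N$ independent vectors. The kernel is bounded on $L^2$ and $\rho\le\rho_{\max}$, so the second moment of the difference is at most

$$\frac CN\,\mathbb E\int|U'|^2|G'|^2=\frac CN\int\mathbb E|U'|^2\,\mathbb E|G'|^2\le\frac CN[U']^2[G']^2 .$$

Bound $[U']$ and $[G']$ factor by factor. A slot $i'$ that has already been replaced contributes $b_{i'}$, and a random slot contributes $b_{i'}w_{i'}$. The factor $b_i$ is absent, and the largest $w$ never appears. Summing the $k$ differences proves the lemma. ∎

### 3.3. The Upper Bound in Theorem 1.3

We may assume that $\kappa$ exceeds a large constant.

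**Step 1: A polynomial approximation.** The operator $\Gamma_0:=\Gamma_{1,-1}=D(1-\Delta)^{-1}D^*$ is the orthogonal projection onto the range of $D$. It is bounded on $L^4$ by Calderón–Zygmund theory. Put $\bar a=\rho_{\max}^2$ and $Q(\rho)=1-A_{\rho,-1}/\bar a$. Since $\rho_{\min}\le1\le\rho_{\max}$, we have $\|Q(\rho)\|_\infty\le1-\rho_{\min}^2/\rho_{\max}^2$.

The equation $\Gamma_0A_{\rho,-1}Du=\Gamma_0V$ gives

$$\Gamma_{\rho,-1}=\frac1{\bar a}\sum_{r\ge0}(\Gamma_0Q(\rho))^r\,\Gamma_0.\tag{3.4}$$

This series always converges on $L^2$. It converges on $L^4$ when the contrast is close to one, as claimed after Definition 1.2.

Let $h_0=\tau\delta$ with $\tau$ a small constant, and introduce

$$\rho(t):=\sum_{j\ge0}t^jH_j\rho,\qquad\Phi(t):=\frac1{\bar a}\sum_{r\ge0}t^r\big(\Gamma_0Q(\rho(t))\big)^r\Gamma_0 .$$

For complex $|t|\le2^{s/2}$, (3.2) gives $\|\rho(t)-\rho\|_\infty\le C\tau^s$. For $\tau$ small, $\|Q(\rho(t))\|_\infty$ is thus bounded away from one. So $\Phi$ is bounded and holomorphic, as an operator on $L^2$, on a disc of fixed radius greater than one. Also $\Phi(1)=\Gamma_{\rho,-1}$.

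Let $\Phi_K$ be the Taylor polynomial of $\Phi$ of degree $K$, evaluated at $t=1$. Then

$$\|\Phi_K-\Gamma_{\rho,-1}\|_{L^2\to L^2}\le C\mathrm e^{-cK}.$$

Since $Q$ is quadratic in $\rho$, the operator $\Phi_K$ is a sum of terms $T(H_{j_1}\rho,\dots,H_{j_k}\rho)$, with known words $T$, $k\le2K$ and $\sum j_i\le K$. There are at most $C^K$ terms, each of size at most $C^K$.

**Step 2: Estimation.** Let $K=\lfloor c_0\kappa\rfloor\le\log n$, and use $2K$ batches of size $N=\lfloor n/2K\rfloor$. Obtain $\hat\Phi_K$ by replacing the $i$-th argument of each term by $\hat H^{(i)}_{j_i}$.

Apply Lemma 3.1 with $b_i=C$ and $w_i=2^{j_id/2}(1+K/\mu)^{1/2}$. For $U,G$ of unit $L^4$ norm, $\langle U,\hat\Phi_KG\rangle$ is unbiased for $\langle U,\Phi_KG\rangle$. Its standard deviation is at most

$$C^K(1+K/\mu)^KN^{-1/2}\le n^{Cc_0}N^{-1/2}\le Cn^{-1/4},$$

by the definition of $\kappa$, if $c_0$ is small. Since $\kappa\le\log n$, we have estimated $\langle U,\Gamma_{\rho,-1}G\rangle$ with root mean square error at most $C\epsilon$, where $\epsilon:=\mathrm e^{-c\kappa}\ge n^{-1/4}$.

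**Step 3: Eigenpairs.** Let $\mathcal G=(-\mathrm{div}\,\rho^2\nabla+\rho)^{-1}$, so that $\langle g',\mathcal Gg\rangle=\langle(0,g'),\Gamma_{\rho,-1}(0,g)\rangle$. The self-adjoint operator $\mathcal S=\mathcal G^{1/2}\rho\,\mathcal G^{1/2}$ has eigenvalues $1/(1+\lambda_m)$. If $v$ is its $l$-th unit eigenvector, then $f_l=\pm(1+\lambda_l)^{1/2}\mathcal G^{1/2}v$.

Let $\Pi$ project onto the $\varphi_\alpha$ with $\xi_\alpha\le R$. Since $\mathcal G$ maps $L^2$ boundedly into $H^1$, we have $\|\mathcal G-\Pi\mathcal G\Pi\|\le C/R$.

Estimate the matrix of $\Pi\mathcal G\Pi$ entrywise by Step 2. Project the result, in Frobenius norm, onto the symmetric matrices with spectrum in $[0,1/\rho_{\min}]$, and call it $\hat{\mathcal G}$. Let $\hat{\mathcal B}$ have entries $n^{-1}\sum_i\varphi_\alpha(x_i)\varphi_{\alpha'}(x_i)$. By (3.3),

$$\mathbb E\|\hat{\mathcal G}-\mathcal G\|+\mathbb E\|\hat{\mathcal B}-\Pi\rho\Pi\|\le C(R^{-1}+R^{2d}\epsilon).$$

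Take $R=\epsilon^{-1/(2d+1)}$ and $\hat{\mathcal S}=\hat{\mathcal G}^{1/2}\hat{\mathcal B}\hat{\mathcal G}^{1/2}$. The inequality $\|\hat{\mathcal G}^{1/2}-\mathcal G^{1/2}\|\le\|\hat{\mathcal G}-\mathcal G\|^{1/2}$ gives $\mathbb E\|\hat{\mathcal S}-\mathcal S\|\le CR^{-1/2}$.

Define $(\hat\lambda,\hat f)$ from $\hat{\mathcal S}$ and $\hat{\mathcal G}$ by the formulas above. By Weyl's inequality, the Davis–Kahan theorem and the gap condition, its risk is at most $CR^{-1/2}\le C\mathrm e^{-c\kappa}$. This completes the proof of Theorem 1.3. ∎

### 3.4. Estimation of the Resolvent

Now let $\rho\in\mathcal P_\delta^*$. We treat two cases together.

- **Case I** (Theorem 1.4): $\mu\ge n^\beta$, and $K$ is a large constant depending on $\beta,s,d$.
- **Case II** (Theorem 1.6): $\mu/\log n\to\infty$, and $K=\lceil\log n\rceil$.

Reserve half of the sample for a pilot estimate, and form $K$ batches of size $N=\lfloor n/2K\rfloor$ from the rest. Set

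$$a:=(N\delta^d)^{-\frac s{2s+d}},\qquad h_0:=\delta(N\delta^d)^{-\frac1{2s+d}},\qquad\ell:=C\Big(1+\sqrt{K^{-1}\log n}\Big).$$

Then $(h_0/\delta)^s=a=(Nh_0^d)^{-1/2}$. In Case I, $a\le Cn^{-\beta s/(2s+d)}$. In Case II, $\ell\le C$ and $a\to0$. In both cases $\ell a\to0$.

Let $\tilde\rho$ be the pilot estimate with kernel $\mathcal K_{h_0}$, clipped to $[\rho_{\min},\rho_{\max}]$, and put $\varrho=\rho-\tilde\rho$. Bernstein's inequality and (3.1), with a net of polynomial size for the supremum, give

$$\mathbb E\|\varrho\|_{L^4}\le Ca,\qquad\mathbb P\big(\|\varrho\|_\infty>\ell a\big)\le1/n.\tag{3.5}$$

The exceptional event contributes $O(1/n)$ to each risk, with estimators set to zero wherever they are undefined. From now on we condition on a pilot with $\|\varrho\|_\infty\le\ell a$.

Let $(\tilde\lambda,\tilde f)$ be the $l$-th eigenpair of $\tilde\rho$, and let $\mathcal C$ be the circle $|z-\tilde\lambda|=\gamma/2$. For both $\rho$ and $\tilde\rho$, this circle encloses only the $l$-th eigenvalue and stays at distance at least $\gamma/4$ from the spectrum.

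For $z\in\mathcal C$, the operators $\Gamma_{\rho,z}$ and $\Gamma_{\tilde\rho,z}$ are uniformly bounded on $L^2$ and $L^4$. Indeed, the $L^2$ bound follows from the spectral theorem. If $Du=\Gamma_{\rho,z}V$, then

$$Du=\Gamma_{\rho,-1}\big(V+(0,(1+z)\rho u)\big).$$

By (1.1) and interpolation, $\Gamma_{\rho,-1}$ is bounded on $L^p$ for $2\le p\le4$. Finitely many applications of the Sobolev embedding then give the $L^4$ bound for $\Gamma_{\rho,z}$, and (1.4) transfers it to $\tilde\rho$.

We have $A_{\rho,z}-A_{\tilde\rho,z}=\varrho(2\tilde\rho P_1-zP_0)+\varrho P_1\varrho$. Iterating (1.4) and collecting powers of $\varrho$ gives

$$\Gamma_{\rho,z}=\sum_{k\ge0}T_k(\varrho,\dots,\varrho),\qquad|T_k|\le C^{k+1},\tag{3.6}$$

where $T_k$ is a sum of words determined by the pilot and $z$. Finally, set $g=\tilde\rho\tilde f$ and $G=(0,g)$, which are uniformly bounded.

**Proposition 3.2.** *Let $U$ depend only on the pilot, with $\|\mathcal R_U\|_{L^2\to\ell^2}\le C$ and $\|U\|_{L^4}\le C\sqrt M$, where $M\ge1$. Uniformly in $z\in\mathcal C$, the vector $\mathcal R_U\Gamma_{\rho,z}G$ can be estimated with root mean square error at most*

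$$C\sum_{k=1}^KM^{\theta_k}r_k\quad\text{in Case I},\qquad C(M/N)^\vartheta\quad\text{in Case II}.$$

*In Case II we assume $M\le N$, $\vartheta\in(0,\frac s{2s+d})$ is fixed, and $n$ is large depending on $\vartheta$.*

*Proof.* **Step 1: The estimator.** The term $k=0$ in (3.6) is known. We discard the terms $k>K$, at a cost of at most $(C\ell a)^{K+1}\le1/n$.

For $k=1$, replace $\varrho$ by a kernel estimate from one batch minus $\tilde\rho$. Choose the bandwidth so small that the bias is at most $N^{-1/2}$. By Lemma 3.1 the error is at most $C\sqrt{M/N}$.

For $2\le k\le K$, write $\varrho=\sum_{j\ge0}\varrho_j$, with $\varrho_0=H_0\rho-\tilde\rho$ and $\varrho_j=H_j\rho$ for $j\ge1$. For $\mathbf j\in\{0,1,\dots\}^k$, put $|\mathbf j|=\sum j_i$ and

$$\mathsf B(\mathbf j):=a^k2^{-s|\mathbf j|},\qquad\mathsf V(\mathbf j):=\sqrt{M/N}\;a^{k-1}2^{\frac d2(|\mathbf j|-\max\mathbf j)}.$$

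Let $o(\mathbf j)$ be the number of zero entries. By (3.2), discarding $\mathcal R_UT_k(\varrho_{j_1},\dots,\varrho_{j_k})G$ costs at most $C^k\ell^{o(\mathbf j)}\mathsf B(\mathbf j)$.

Alternatively, we can estimate this term without bias by using batch $i$ in slot $i$. Apply Lemma 3.1 with $w_i=2^{j_id/2}$, taking $b_i=Ca$ if $j_i\ge1$ and $b_i=C\ell a$ if $j_i=0$. The cost is then at most $C^k\ell^{o(\mathbf j)}\mathsf V(\mathbf j)$.

We estimate the finitely many terms with $\mathsf V\le\mathsf B$ and discard the others. It remains to bound

$$\sum_{k=2}^KC^k\sum_{\mathbf j}\ell^{o(\mathbf j)}\min\{\mathsf B(\mathbf j),\mathsf V(\mathbf j)\}.\tag{3.7}$$

**Step 2: Case I.** Let $\Sigma_k$ be the sum of $\min\{\mathsf B,\mathsf V\}$ over all $\mathbf j$ of length $k$. Directly, $\Sigma_1\le C\sqrt{M/N}\log n$.

For $k\ge2$, group the tuples by $m=|\mathbf j|$ and $r=k\max\mathbf j-m\ge0$. Each group has at most $(r+1)^k$ members, and $|\mathbf j|-\max\mathbf j=\frac{k-1}km-\frac rk$. Summing two geometric series shows that, for every $x>0$,

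$$\sum_{m\ge0}\min\big\{2^{-sm},\,x\,2^{\frac{d(k-1)}{2k}m}\big\}\le C_kx^{2\theta_k}.$$

Apply this with $x=a^{-1}\sqrt{M/N}\,2^{-dr/2k}$ and sum over $r$. This gives

$$\Sigma_k\le C_k(M/N)^{\theta_k}a^{k-2\theta_k}\le C_kM^{\theta_k}r_k,$$

because $a^{k-2\theta_k}=(N\delta^d)^{-(k-1)\theta_k}$ and $N\asymp n$.

Tuples without zeros contribute at most $\Sigma_k$ to the inner sum in (3.7). Deleting a zero entry divides both $\mathsf B$ and $\mathsf V$ by $a$, so the other tuples contribute at most $k\ell^ka\,\Sigma_{k-1}$. Since $\ell^Ka\log n\le C$, the claim follows.

**Step 3: Case II.** Put $\epsilon=s-\vartheta(2s+d)>0$. Then

$$\min\{\mathsf B,\mathsf V\}\le\mathsf B^{1-2\vartheta}\mathsf V^{2\vartheta}\le(M/N)^\vartheta a^{k-1}2^{-\epsilon|\mathbf j|}.$$

Since $\ell\le C$, (3.7) is at most $(M/N)^\vartheta\sum_{k\ge2}C_\vartheta^ka^{k-1}$. The last sum is bounded for large $n$, because $a\to0$. ∎

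### 3.5. Proof of Theorems 1.4 and 1.6

Only the upper bounds remain. Write $Du_z=\Gamma_{\rho,z}G$, so that $u_z=\sum_m\langle g,f_m\rangle f_m/(\lambda_m-z)$. Define

$$w:=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}u_z\,dz,\qquad I_p:=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}z^p\langle g,u_z\rangle\,dz\quad(p=0,1).$$

Then $w=\langle g,f_l\rangle f_l$, $I_0=\langle g,f_l\rangle^2$ and $I_1=\lambda_lI_0$. Once we know that $I_0\neq0$, this gives

$$\lambda_l=I_1/I_0,\qquad f_l=\pm w/\sqrt{I_0}.\tag{3.8}$$

**Step 1: Eigenfunctions in $H^1$.** With $\tilde\rho$ in place of $\rho$, the integrals defining $w$ and $I_0$ equal $\tilde f$ and $1$. By (1.4), Hölder's inequality and the $L^4$ resolvent bound,

$$\|w-\tilde f\|_{H^1}+|I_0-1|\le C\|\varrho\|_{L^4}.\tag{3.9}$$

Hence $I_0\in[\frac12,2]$. By (3.5), $\tilde f$ estimates $f_l$ in $H^1$ with risk at most $Ca$. In Case I this is $C\mu^{-s/(2s+d)}$.

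**Step 2: Eigenvalues.** Apply Proposition 3.2 with $U=G$ and $M=1$. Integrate over $\mathcal C$, take real parts, and clip the estimate of $I_0$ to $[\frac12,2]$. By Minkowski's inequality and (3.8), the risks for $I_0$ and $\lambda_l$ are at most $C\max_kr_k$ in Case I and $CN^{-\vartheta}$ in Case II.

These are the claimed bounds on $\mathfrak M^{\rm val}$. Since $r_k\le\mu^{-s/(2s+d)}$, they also give the bound on $\mathfrak M^{H^1}$ when combined with Step 1.

**Step 3: Eigenfunctions in $L^2$.** By (3.8) it suffices to estimate $w$. We do so separately on each frequency block $2^m\le\xi_\alpha<2^{m+1}$, $m\ge0$.

On the blocks with $2^m>1/h_0$ we use the coefficients of $\tilde f$. By (3.9) and (3.5), their total contribution to the risk is at most $Ch_0a$.

On a block with $2^m\le1/h_0$, take $U_\alpha=2^m\xi_\alpha^{-2}D\varphi_\alpha$, so that $\langle U_\alpha,Du\rangle=2^m\langle\varphi_\alpha,u\rangle$. The pairs $D\varphi_\alpha/\xi_\alpha$ are orthonormal, so $\|\mathcal R_U\|\le1$. By (3.3), Proposition 3.2 applies with $M=2^{md}\le h_0^{-d}\le N$.

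In Case I, after integration over $\mathcal C$, the total mean square error of these blocks is at most

$$C\sum_{k=1}^K\ \sum_{1\le2^m\le1/h_0}\big(2^{m(d\theta_k-1)}r_k\big)^2 .$$

For each $k$, the quantities in parentheses form a geometric progression from $r_k$ to a value of order $h_0^{1-d\theta_k}r_k\asymp h_0a^k$.

- For $k=1$, the inner sum is at most $C(h_0a)^2$ if $d\ge3$, and at most $C(h_0a)^2\log n$ if $d=2$.
- For $k\ge2$, it is at most $C(r_k^2+h_0^2a^{2k}\log n)\le C(r_k^2+h_0^2a^2)$.

Since $h_0a\asymp\delta\mu^{-(s+1)/(2s+d)}$, Theorem 1.4 follows.

In Case II, the total error of these blocks is at most

$$C\sum_{1\le2^m\le1/h_0}2^{-m}(2^{md}/N)^\vartheta\le C(N^{-\vartheta}+h_0)\log n .$$

Here $N=n^{1-o(1)}$ and $h_0\le\delta=n^{-1/d+o(1)}$. Letting $\vartheta\uparrow s/(2s+d)$ proves Theorem 1.6. ∎

## Appendix A. Proofs of Two Technical Lemmas

**Proof of Lemma 2.1.** The map $\mathcal F$ is a continuous polynomial on $L^\infty\times\mathbb C\times H^1$. Its derivative in $(z,u)$ at $(\rho_0;\lambda_0,f_0)$ is

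$$(\dot z,\dot u)\mapsto\Big(-\mathrm{div}(\rho_0^2\nabla\dot u)-\lambda_0\rho_0\dot u-\dot z\rho_0f_0,\ \int\dot uf_0\rho_0\Big).$$

Since $\lambda_0$ is simple, the Fredholm alternative shows that this is an isomorphism. The holomorphic implicit function theorem gives $(\lambda(\rho),u(\rho))$.

On a small convex neighborhood, the derivative stays close to this isomorphism. Thus $\mathcal F(\rho;\cdot,\cdot)$ has a uniformly Lipschitz inverse there, which gives (2.1).

For real $\rho$, the min-max principle shows that the only eigenvalue near $\lambda_0$ is the $l$-th. ∎

**Proof of Lemma 2.3.** Fix $y$. Write $\rho=\rho_0+t\phi_y$ and $g_y=|\nabla f_0(y)|$, and set $r=h^{1/2}$ and $\epsilon=h^{(d+1)/2}$. Let $\chi$ be a smooth cutoff equal to one on $B_1$ and supported in $B_2$. Define

$$\omega(\exp_yv):=g_y\,\chi(v/r)\,hW(v/h).$$

By (2.8), $|W(v)|+|v||\nabla W(v)|\le C|v|^{1-d}$ for $|v|\ge2$. Hence, in coordinates,

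$$\|\nabla\omega-g_y\nabla W(\cdot/h)\|_{L^2(\mathbb R^d)}\le Ch^dr^{-d/2}\le C\epsilon .$$

In particular $\|\nabla\omega\|_{L^2}\le Ch^{d/2}$, and Poincaré's inequality on $B_{2r}$ gives $\|\omega\|_{L^2}\le C\epsilon$. Since $\rho-\rho_0$ has mean zero on $B_y$, Poincaré's inequality on that ball gives, for $\zeta\in H^1$,

$$\Big|\int(\rho-\rho_0)f_0\zeta\Big|\le Ch^{1+d/2}\|D\zeta\|_{L^2(B_y)}.\tag{A.1}$$

Test the first component of $\mathcal F(\rho;\lambda_0,f_0+\omega)$ against $\zeta$ with $\|\zeta\|_{H^1}\le1$. By the equation for $f_0$ and the preceding bounds, the result is

$$\int\big[(\rho^2-\rho_0^2)\nabla f_0+\rho^2\nabla\omega\big]\cdot\nabla\zeta+O(\epsilon).$$

Both terms in the bracket are supported in $B_{2r}$ and have $L^2$ norm $O(h^{d/2})$. Freezing the metric, $\rho_0$ and $\nabla f_0$ at $y$ therefore costs $O(rh^{d/2})=O(\epsilon)$. Extend $\zeta$ from $B_{2r}$ to a function $\bar\zeta$ on $\mathbb R^d$ with $\|\nabla\bar\zeta\|_{L^2}\le C$. Up to $O(\epsilon)$, the integral becomes

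$$\rho_0(y)^2g_y\int_{\mathbb R^d}\big[be_1+(1+b)\nabla W\big](v/h)\cdot\nabla\bar\zeta\,dv,$$

which vanishes by the equation for $W$. The second component of $\mathcal F$ is $\int\omega f_0\rho_0=O(\epsilon)$. So (2.1) gives

$$\|u(\rho)-f_0-\omega\|_{H^1}\le C\epsilon .$$

Now use (2.2) with $\rho'=\rho_0$, $f=u(\rho)$ and $f'=f_0$. The integral on its left side equals one. Its last term is $O(h^{d+1})$ by (A.1), because $\|Du(\rho)\|_{L^2(B_y)}\le Ch^{d/2}$. In the remaining term, replacing $\nabla u(\rho)$ by $g_y(e_1+\nabla W(\cdot/h))$ and freezing coefficients costs $O(h^{d/2}\epsilon)$. Therefore

$$\Lambda(t\mathbf 1_y)-\lambda_0=h^d\rho_0(y)^2g_y^2\,\psi(t)+O(h^{d+1/2}).$$

Summing over the $O(h^{-d})$ points of $\mathcal Y$ proves the lemma. ∎
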